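# Jointly Indirect Edges in Maximal Ancestral Graphs: A Complete Criterion and Its Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed edge of a Maximal Ancestral Graph (MAG) need not be a direct causal relation. Borboudakis, Triantafillou and Tsamardinos characterized the single edges that can be indirect. Such labels do not combine: two edges may each be possibly-indirect, although every underlying causal graph contains one of them. We give a necessary and sufficient criterion for an arbitrary *set* of directed edges to be indirect simultaneously, with or without selection bias. For $k$ edges in a MAG with $n$ vertices and $m$ edges, it can be tested in time $O(k(n+m))+2^{O(k\log k)}$. Without selection bias, we also solve the problem when only the Markov equivalence class is known, in time $2^{O(k\log k)}n^{O(1)}$. In a MAG, the possibly-indirect edges into one vertex can always be indirect together. For edges into two vertices, or out of one vertex, the problem is NP-complete. Under the Exponential Time Hypothesis, exponential dependence on $k$ is unavoidable.

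## 1 Introduction

A Maximal Ancestral Graph (Richardson and Spirtes, 2002) records the independencies and ancestral relations among the observed variables of a causal system. Many systems share one MAG. In the absence of selection bias, an edge $X\to Y$ says that $X$ causes $Y$ in all of them, but the influence may pass entirely through other observed variables.

Borboudakis et al. (2012) determined when this can happen, using the *visible* edges of (Zhang, 2008a). An invisible edge $X\to Y$ is **possibly-indirect** exactly when there is another directed path from $X$ to $Y$. By their Theorem 3, a visible edge is possibly-indirect exactly when there is a path $X\to W\to Y$ with $W\to Y$ invisible. The remaining edges are **direct-causal**.

These labels miss part of what a MAG says about direct causation. Consider the MAG with edges
$$R\to X\to W,\qquad X\to Y\leftarrow W,\qquad X\to Y'\leftarrow W.$$
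A latent confounder of $W$ and $Y$ can account for $X\to Y$, and a confounder of $W$ and $Y'$ can account for $X\to Y'$. The two confounders together would make $Y$ and $Y'$ adjacent. Thus both edges are possibly-indirect, yet $X$ directly causes at least one of $Y$ and $Y'$.

In this paper we characterize all conclusions of this kind. Theorem 1 identifies the sets of edges that can be indirect together, and its one-edge case is the result of (Borboudakis et al., 2012). We extend it to selection bias and to Markov equivalence classes, give fixed-parameter algorithms, and prove that the unrestricted problem is NP-complete.

Other work on directness and visibility also treats one edge at a time. Mooij and Claassen (2020) give conditions for reading a direct cause from an equivalence class, and Chen and Mooij (2026) study visibility under selection bias. Joint questions can be answered by listing all compatible graphs (Subramani, 2016), but there may be exponentially many even when the question concerns two edges. Wang and Zhou (2026) use hypergraph two-coloring, as we do, to prove that orienting an equivalence class under background knowledge is hard. Our hardness results hold when the MAG is completely known.

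## 2 Background

The observed variables form the set $\mathbf V$. The input graph has $n$ vertices and $m$ edges. The edge $X\to Y$ has *tail* $X$ and *head* $Y$, and the ends of $X\leftrightarrow Y$ are *spouses*. An edge is *into* a vertex if it has an arrowhead there, and $*$ stands for any mark. An inner vertex of a walk is a *collider* if both its edges on the walk are into it. We write $\mathrm{An}(\mathbf A)$ for the ancestors of $\mathbf A$, including $\mathbf A$, and $\mathrm{Adj}(Y)$ for the vertices adjacent to $Y$, excluding $Y$.

An *acyclic directed mixed graph* (ADMG) has directed and bi-directed edges and no directed cycle. It may contain both $X\to Y$ and $X\leftrightarrow Y$. We represent a causal DAG with latent variables and selection variables $\mathbf S$ by its *latent projection*, an ADMG on $\mathbf V\cup\mathbf S$. Projection preserves ancestry and separation, and every ADMG is a projection (see Richardson et al., 2023). The projection contains $X\to Y$ exactly when the DAG has a directed path from $X$ to $Y$ whose inner vertices are all latent. This is what we mean by *direct* causation. Unless selection is mentioned, $\mathbf S=\emptyset$.

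**Definition 1** (Inducing Walk)**.** A walk between distinct $X,Y\in\mathbf V$ is *inducing* if every inner occurrence of a vertex is a collider and all its vertices lie in $\mathrm{An}(\{X,Y\}\cup\mathbf S)$.

Cutting out closed subwalks turns an inducing walk into an inducing path.

**Definition 2** (MAG)**.** A *MAG* is a graph on $\mathbf V$ with at most one directed, bi-directed or undirected edge per pair, such that (a) there is no directed cycle, (b) no vertex is an ancestor of one of its spouses, (c) no edge is into an end of an undirected edge, and (d) no inducing path joins non-adjacent vertices. A *DMAG* is a MAG without undirected edges.

**Definition 3** (Extension)**.** An ADMG $G$ on $\mathbf V\cup\mathbf S$ is an *extension with selection* of a MAG $M$ if (a) two vertices are adjacent in $M$ exactly when an inducing path joins them in $G$, and (b) the edge between $X$ and $Y$ has a tail at $X$ exactly when $X\in\mathrm{An}_G(\{Y\}\cup\mathbf S)$. If $\mathbf S=\emptyset$, we call $G$ an *extension*.

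We use two facts from (Richardson and Spirtes, 2002). A DMAG has the same $m$-separations as its extensions. Non-adjacent vertices $U,U'$ of a DMAG are $m$-separated by $\mathrm{An}(\{U,U'\})\setminus\{U,U'\}$.

DMAGs with the same $m$-separations are *Markov equivalent*. They have the same adjacencies and the same unshielded colliders, that is, colliders whose two neighbors are non-adjacent. The *Partial Ancestral Graph* (PAG) of an equivalence class shows the marks shared by all members and has circles elsewhere.

## 3 Problem Definition

Throughout, $F$ is a set of $k\ge1$ directed edges of the input graph.

**Problem 1.** Given a DMAG $M$, decide whether $F$ is **jointly indirect**, meaning that some extension of $M$ contains no edge of $F$.

A negative answer says that at least one edge of $F$ is a direct causal relation, whatever the latent structure. An edge $e$ is possibly-indirect when $\{e\}$ is jointly indirect. We also consider two versions with weaker assumptions.

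**Problem 2.** Given a MAG $M$, decide whether some extension with selection contains no edge of $F$.

**Problem 3.** Given a PAG $P$, decide whether $F$ is jointly indirect in some DMAG of its class.

## 4 Characterizing Jointly Indirect Edges

We first group the parents of a vertex that can only be confounded with it together.

**Definition 4** (Block)**.** A *block* of $Y$ in a MAG $M$ is the vertex set of a connected component of the bi-directed graph induced on the parents of $Y$. A block $C$ of $Y$ is *open* if every $U\notin C$ with an edge into a vertex of $C$ is adjacent to $Y$.

Restated in these terms, the definition in (Zhang, 2008a) says that $W\to Y$ is *invisible* exactly when the block of $Y$ containing $W$ is open. If $C$ is an open block of $Y$ and $W\in C$, Definition 2 gives:

- **(O1)** If $U\to W$, then $U\to Y$.
- **(O2)** If $U\leftrightarrow W$, then $U\in C$ or $U\leftrightarrow Y$.

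For (O2), note that $U\to Y$ puts $U$ in $C$, while $Y\to U$ makes $W$ an ancestor of its spouse.

**Definition 5** (Coherent Family)**.** Let $\mathcal C$ be a family of pairs $(C,Y)$, where $C$ is an open block of $Y$. The graph $M+\mathcal C$ is obtained by adding $W\leftrightarrow Y$ for all $(C,Y)\in\mathcal C$ and $W\in C$. The family is *coherent* if
$$(C,Y),(C,Y')\in\mathcal C,\ Y\ne Y'\quad\Longrightarrow\quad Y\leftrightarrow Y'\text{ is in }M+\mathcal C .$$

A set $C$ *serves* $X\to Y$ if it is an open block of $Y$ containing $X$ or a child of $X$. A family *serves* $F$ if, for each $X\to Y\in F$, it contains a pair $(C,Y)$ in which $C$ serves that edge. A *detour* of $X\to Y$ is a directed path in $M$ from $X$ to $Y$ with at least two edges.

**Theorem 1.** *Let $M$ be a DMAG. Then $F$ is jointly indirect if and only if every edge of $F$ has a detour and some coherent family serves $F$. In that case, $M$ has an extension whose directed edges are exactly those of $M$ outside $F$.*

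Every directed edge of an extension is an edge of $M$. Theorem 1 therefore describes all graphs of direct causes compatible with $M$. A family with one pair is always coherent, so $k=1$ gives the criterion of (Borboudakis et al., 2012).

The proof uses three lemmas. The first shows that conflicts between confounders arise only when two heads use *the same* block. Our algorithms rest on this fact.

**Lemma 1.** *If $M$ is a DMAG and $\mathcal C$ is coherent, then $M+\mathcal C$ is an extension of $M$.*

*Proof.* The two graphs have the same adjacencies and ancestors. Suppose that $M+\mathcal C$ has an inducing path between non-adjacent vertices. Choose one with the fewest edges and, subject to this, the fewest added edges. It contains an added edge, since $M$ is a DMAG.

Among its added edges $W\leftrightarrow Y$, where $W\in C$ and $(C,Y)\in\mathcal C$, choose one with $W$ earliest in a topological order of $M$. If $W$ were an end-point, we could use $W\to Y$ instead and save an added edge. Thus the path contains $Z*\!\!\to W\leftrightarrow Y$.

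We find an edge $Z*\!\!\to Y$ of $M+\mathcal C$ that is into $Z$ whenever $Z*\!\!\to W$ is. Using it gives a shorter inducing path, a contradiction.

Case (a): The edge is $Z\to W$. Then $Z\to Y$ by (O1).

Case (b): The edge is $Z\leftrightarrow W$ and belongs to $M$. By (O2), $Z\leftrightarrow Y$ is either added or in $M$.

Case (c): The edge $Z\leftrightarrow W$ is added. By the choice of $W$, it comes from a pair $(C',Z)\in\mathcal C$ with $W\in C'$. If $C=C'$, coherence gives $Z\leftrightarrow Y$. Otherwise assume, by symmetry, that $C'\not\subseteq C$. Since $C'$ is connected and meets $C$, some $U\in C'\setminus C$ has a spouse in $C$. By (O2) for $C$, the edge $U\leftrightarrow Y$ is in $M$. By (O2) for $C'$, either $Y\in C'$ or $Y\leftrightarrow Z$ is in $M$. Both alternatives put $Z\leftrightarrow Y$ in $M+\mathcal C$. □

**Lemma 2.** *Let $G$ be an extension of a DMAG $M$ obtained by adding bi-directed edges. Suppose that each $X\to Y\in F$ has a detour, and that $G$ contains $W\to Y$ and $W\leftrightarrow Y$ for some $W$ that is $X$ or a child of $X$. Then $G-F$ is an extension of $M$.*

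*Proof.* No edge of a longest directed path between two given vertices has a detour. Such a path avoids $F$, so deleting $F$ preserves ancestry. Deletion creates no inducing path.

It remains to show that, for every edge $X\to Y$ of $M$, the graph $G-F$ has an inducing walk from $X$ into $Y$. We use induction on $Y$ in topological order. If the edge is outside $F$, take the edge itself. Otherwise take $W$ as in the statement. If $W=X$, use $X\leftrightarrow Y$. If not, append $W\leftrightarrow Y$ to the walk already obtained for $X\to W$. All vertices of the result lie in $\mathrm{An}(Y)$, and all inner ones are colliders. □

We prove the converse with selection, since it is needed for Problem 2 as well.

**Lemma 3.** *Let $G$ be an extension with selection of a MAG $M$. Suppose that $G$ contains no edge of $F$ and that no tail of $F$ lies in $\mathrm{An}_G(\mathbf S)$. Then every edge of $F$ has a detour, and some coherent family serves $F$.*

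*Proof.* Ancestors are taken in $G$. Write $X\approx Y$ if an inducing walk of bi-directed edges joins $X$ and $Y$ in $G$. We make two observations.

(i) If $X*\!\!\to Y$ is in $M$, every inducing path between them in $G$ is into $Y$. Otherwise it begins $Y\to Z$, and acyclicity gives $Z\in\mathrm{An}(\{X\}\cup\mathbf S)$. This would put a tail at $Y$. In particular, $X\leftrightarrow Y$ in $M$ implies $X\approx Y$.

(ii) Suppose that $W\to Y$ is in $M$ and $W\approx Y$. An inducing walk from $U\ne Y$ into $W$, followed by a walk witnessing $W\approx Y$, is inducing. This holds because $W\in\mathrm{An}(\{Y\}\cup\mathbf S)$.

Let $\mathcal C$ consist of all $(C,Y)$ such that $C$ is a block of $Y$ containing some $W\approx Y$. Applying (i) and (ii) along the bi-directed edges of $C$ shows that $W\approx Y$ for every $W\in C$. Applying them to an edge entering $C$ shows that $C$ is open.

If $(C,Y),(C,Y')\in\mathcal C$ and $Y\ne Y'$, then $Y\approx Y'$ by (ii). Thus they are adjacent in $M$. The edge is not undirected, since both have parents. If it is directed, say $Y\to Y'$, then the block of $Y'$ containing $Y$ is paired with $Y'$. Hence $\mathcal C$ is coherent.

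Now let $X\to Y\in F$. No descendant of $X$ lies in $\mathrm{An}(\mathbf S)$, so directed edges of $G$ between descendants of $X$ are also edges of $M$. Since $X\in\mathrm{An}(Y)$ and $X\to Y$ is absent from $G$, there is a detour.

Take an inducing path from $X$ to $Y$ in $G$. It is into $Y$ by (i). If it is also into $X$, then $X\approx Y$. Otherwise it begins $X\to W$ with $W\ne Y$, and its remaining edges are bi-directed. As $W\notin\mathrm{An}(\{X\}\cup\mathbf S)$, we have $W\in\mathrm{An}(Y)$. The whole path lies in $\mathrm{An}(\{Y\}\cup\mathbf S)$, so $W\approx Y$, and $X\to W\to Y$ is in $M$. In either case $\mathcal C$ serves the edge. □

*Proof of Theorem 1.* **If.** By Lemmas 1 and 2, $(M+\mathcal C)-F$ is an extension. **Only if.** Apply Lemma 3 with $\mathbf S=\emptyset$. □

There is a useful situation in which the single-edge labels do combine.

**Corollary 1.** *Let $M$ be a DMAG in which any two distinct heads of $F$ are joined by a bi-directed or invisible edge. Then $F$ is jointly indirect if and only if each of its edges is possibly-indirect. In particular, the possible sets of direct causes of a vertex are exactly the subsets of its parents that contain all its direct-causal parents.*

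*Proof.* Pair every head of $F$ with each of its open blocks. Any two heads are then spouses in $M+\mathcal C$, so the family is coherent. Apply Theorem 1. □

We now allow selection. Call a vertex a *root* if no edge of $M$ is into it. Let $M^\circ$ be $M$ without its undirected edges, and let $F^\circ$ be $F$ without the edges whose tail is a root. Roots have no proper ancestors, so an inducing path between two roots has no inner vertex. Hence $M^\circ$ is a DMAG. Blocks, openness, coherence and detours are the same in $M$ and $M^\circ$.

**Theorem 2.** *A MAG $M$ has an extension with selection containing no edge of $F$ if and only if $F^\circ$ is jointly indirect in $M^\circ$.*

*Proof.* **If.** Take a coherent family serving $F^\circ$. A block containing a root is a singleton and serves no edge of $F^\circ$. Discard all pairs with such blocks. The remaining family $\mathcal C$ is coherent, because coherence only requires edges between non-roots. Thus $G^\circ=(M^\circ+\mathcal C)-F^\circ$ is an extension of $M^\circ$ with no edge into a root.

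Construct $G$ from $G^\circ$ as follows, using a new selection vertex $s$ each time. For each undirected edge $X-X'$ of $M$, add $X\to s\leftarrow X'$. Replace each $X\to Y\in F\setminus F^\circ$ by $X\to s\leftrightarrow Y$.

The observed ancestors of $\mathbf S$ are roots, and the descendants of non-roots are unchanged. A root cannot be an inner vertex of an inducing path. The inducing paths of $G$ are therefore the paths $X\to s\leftarrow X'$ and the inducing paths of $G^\circ$, with their first or last edges replaced where necessary. This gives the adjacencies of $M$.

Marks at non-roots are unchanged. A root either lies in $\mathrm{An}_G(\mathbf S)$, or has no undirected edge and keeps all its outgoing edges. In both cases its marks are tails.

**Only if.** A non-root has an arrowhead in $M$, so it is not an ancestor of $\mathbf S$. Apply Lemma 3 to $F^\circ$, and then Theorem 1. □

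## 5 Testing Joint Indirectness

Let $N$ be the set of end-points of the edges of $F$, called *terminals*. A block is *anchored* if it contains a terminal and *free* otherwise. For a parent $Z$ of $Y$, let $C(Z,Y)$ be the block of $Y$ containing $Z$.

An anchored block of a given head can be named by a terminal. A free block adds no edge between terminals, so coherence depends only on which heads share it. Algorithm 1 accordingly represents free blocks by distinct placeholders $\Gamma_1,\dots,\Gamma_k$, which contain no terminals, and fills them in by bipartite matching.

**Algorithm 1** Test Joint Indirectness(DMAG $M$, edge set $F$)

```
 1: if some edge of F has no detour then return false
 2: for each map φ : F → N ∪ {1,…,k} do
 3:     𝒞 ← ∅
 4:     for each e = (X → Y) in F do
 5:         if φ(e) is a number i then add (Γ_i, Y) to 𝒞
 6:         else if C(φ(e),Y) exists and serves e then add (C(φ(e),Y), Y) to 𝒞
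 7:         else go to the next φ
 8:     while 𝒞 has (C,Y), (C,Y′) with Y ≠ Y′ and Y ↔ Y′ not in M + 𝒞 do
 9:         if Y′ → Y is in M then swap Y and Y′
10:         if C(Y,Y′) exists and is open then add (C(Y,Y′), Y′) to 𝒞
11:         else go to the next φ
12:     if the placeholders in use can be matched to distinct free blocks so
        that the block of Γ_i serves every e with φ(e) = i then return true
13: return false
```

**Theorem 3.** *Algorithm 1 returns true if and only if $F$ is jointly indirect.*

*Proof.* By Theorem 1, it suffices to show that lines 2–13 accept exactly when a coherent family serves $F$.

Suppose that they accept, and substitute the matched blocks for the placeholders. These blocks differ from each other and from all anchored blocks. Substitution thus creates no new pair of heads sharing a block. The resulting family is coherent and serves $F$.

Conversely, let a coherent family $\mathcal C^*$ serve $F$, and choose a serving pair for each edge $e$. If its block is anchored, let $\varphi(e)$ be a terminal in it. Number the distinct free blocks chosen, and label the remaining edges by these numbers. Identify each placeholder with its block. After lines 4–7 we have $\mathcal C\subseteq\mathcal C^*$.

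Whenever line 8 finds two heads, the edge $Y\leftrightarrow Y'$ is in $M+\mathcal C^*$ but not in $M$. After line 9, it follows that $(C(Y,Y'),Y')\in\mathcal C^*$. Thus line 10 succeeds and preserves $\mathcal C\subseteq\mathcal C^*$. Each pass joins two more heads, so there are at most $k^2$ passes. Finally, the chosen free blocks satisfy line 12. □

**Theorem 4.** *Problems 1 and 2 can be solved in time $O(k(n+m))+2^{O(k\log k)}$.*

*Proof.* By Theorem 2 it suffices to treat Problem 1. Graph searches find the open blocks of one head in time $O(n+m)$. The same time suffices to test one edge for a detour and list the blocks serving it. The blocks of all heads have total size at most $m$, so radix sorting identifies equal blocks in linear time.

In time $O(km)$, group the free blocks by the subset of $F$ that they serve. A matching uses at most $k$ blocks, so we keep at most $k$ from each group. After this preprocessing, each of the at most $(3k)^k$ iterations involves at most $2k^2$ anchored blocks and $k2^k$ free blocks. It takes time $2^kk^{O(1)}$. □

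## 6 Jointly Indirect Edges in an Equivalence Class

Conditional independencies determine only the PAG $P$. Let $K$ be the undirected graph on $\mathbf V$ formed by the edges $\circ\!\!-\!\!\circ$ of $P$. An orientation $\sigma$ of $K$ is *moral* if it is acyclic and the parents $\mathrm{pa}_\sigma(W)$ of each vertex form a clique. Its children are denoted $\mathrm{ch}_\sigma(W)$. The graph $M_\sigma$ is obtained from $P$ by applying $\sigma$ and turning every $\circ\!\!\to$ into $\to$. We use the following published results.

- **(P1)** Every member of the class has an equivalent DMAG that keeps all its directed edges and has only the bi-directed edges of $P$ (Zhang and Spirtes, 2005, Proposition 2).
- **(P2)** $K$ is chordal, and $M_\sigma$ belongs to the class for every moral $\sigma$ (Zhang, 2008b).
- **(P3)** If $A*\!\!\to B\circ\!\!-\!\!*\,C$ is in $P$, then so is $A*\!\!\to C$. If the first edge is $A\to B$, the last is not bi-directed (Zhang, 2008b, Lemma A.1).
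- **(P4)** Replacing $X\to Y$ by $X\leftrightarrow Y$ gives an equivalent DMAG if the edge has no detour, all parents of $X$ are parents of $Y$, all spouses of $X$ are parents or spouses of $Y$, and there is no discriminating path $\langle U,\dots,Z,X,Y\rangle$ (Zhang and Spirtes, 2005, Lemma 1).

Here *discriminating* means that $U\notin\mathrm{Adj}(Y)$ and that the vertices strictly between $U$ and $X$ are colliders and parents of $Y$. Such a path gives a detour if $X\to Z$, and makes $X\to Y$ visible if $X\leftrightarrow Z$. Together with (O1) and (O2), this shows that (P4) applies to every invisible edge without a detour.

We also need two consequences of (P3). First, neighbors in $K$ have the same spouses in $P$. Indeed, $A\leftrightarrow B\circ\!\!-\!\!\circ\,C$ gives $A*\!\!\to C$, where $A\to C$ would forbid $A\leftrightarrow B$, and $A\circ\!\!\to C$ would force $B*\!\!\to C$. Second, if $A\circ\!\!-\!\!\circ\,B\circ\!\!-\!\!\circ\,C$, any edge between $A$ and $C$ belongs to $K$, since $A*\!\!\to C$ would force $A*\!\!\to B$.

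Unshielded colliders are shown in $P$. Hence the DMAG in (P1) orients $K$ morally and has the form $M_\sigma$.

**Lemma 4.** *Let $M_1,M_2$ be equivalent DMAGs such that every directed edge of $M_1$ is in $M_2$, or equivalently, every arrowhead of $M_2$ is in $M_1$. If $F$ is jointly indirect in $M_1$, it is jointly indirect in $M_2$.*

*Proof.* Let $G_1=M_1+\mathcal C$, where $\mathcal C$ is coherent and serves $F$. Add the same new bi-directed edges to $M_2$ to obtain $G_2$.

Suppose that $G_2$ has an inducing path between non-adjacent $U,U'$. Its inner vertices lie in $\mathbf Z=\mathrm{An}_{M_2}(\{U,U'\})\setminus\{U,U'\}$. They are colliders on the corresponding path of $G_1$ as well, so that path is $m$-connecting given $\mathbf Z$. But $G_1$, $M_1$ and $M_2$ have the same $m$-separations by Lemma 1, and $\mathbf Z$ separates $U,U'$ in $M_2$.

Thus $G_2$ is an extension of $M_2$. All directed edges of $M_1$ survive, so Lemma 2 applies. □

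**Theorem 5.** *$F$ is jointly indirect in some member of the class of $P$ if and only if, for some moral $\sigma$, a coherent family of $M_\sigma$ serves $F$.*

*Proof.* **If.** A served edge without a detour is invisible. By (P4) its tail would not appear in $P$. Thus all edges of $F$ have detours, and (P2) and Theorem 1 apply. **Only if.** Combine (P1), Lemma 4 and Theorem 1. □

There may be exponentially many moral orientations, but they affect only blocks of size one. Call $W$ a *possible parent* of $Y$ if they are adjacent in $P$ and the edge is not into $W$. Define the *$P$-open blocks* of $Y$ as in Definition 4, using possible parents and the arrowheads of $P$.

**Lemma 5.** *A set $C$ is an open block of $Y$ in $M_\sigma$ if and only if it is a $P$-open block of $Y$ and, in case $C=\{W\}$, also $\mathrm{pa}_\sigma(W)\subseteq\mathrm{Adj}(Y)$. Such a block serves $X\to Y\in F$ if and only if (a) $X$ belongs to $C$ or is a possible parent of a vertex of $C$, and (b) in case $C=\{W\}$, $X\notin\mathrm{ch}_\sigma(W)$.*

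*Proof.* The graphs $P$ and $M_\sigma$ have the same bi-directed edges. If $W\circ\!\!-\!\!\circ\,Y$, all spouses of $W$ are spouses of $Y$, so $W$ forms a block by itself. Thus $Y$ has the same blocks in both graphs, except for singletons $\{W\}$ with $Y\in\mathrm{pa}_\sigma(W)$. The stated condition excludes these. The only new arrowheads are those of $\sigma$, which proves both claims for singletons.

If $|C|\ge2$ and $U\circ\!\!-\!\!\circ\,W\in C$, then $W$ has a spouse in $C$, and so does $U$. Thus $P$-openness already makes $U$ adjacent to $Y$. If $U=X$, then $X\in C$. In neither case does the orientation of this edge matter. □

The remaining task concerns chordal graphs only. A *slot* is a triple $(L_i,A_i,B_i)$ of vertex sets. A *placement* under $\sigma$ chooses distinct vertices $w_i\in L_i$ with
$$\mathrm{pa}_\sigma(w_i)\subseteq A_i,\qquad \mathrm{ch}_\sigma(w_i)\cap B_i=\emptyset .$$
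A slot with $L_i=\{z\}$ is *pinned* to $z$. The next proof adapts the clique-picking recursion that Wienöbst et al. (2021) use to count moral orientations.

**Lemma 6.** *Suppose we are given a chordal graph $K$ and $r$ slots, and that each vertex of $\bigcup_iB_i$ has a slot pinned to it. One can decide in time $2^{O(r\log r)}n^{O(1)}$ whether some moral orientation admits a placement.*

*Proof.* A *piece* is a component of $K$, or of $K-\Omega$ for a maximal clique $\Omega$. A chordal graph has at most $n$ maximal cliques, so there are $O(n^2)$ pieces. The set $\partial D$ of outside neighbors of a piece $D$ is a clique. An orientation of the edges meeting $D$ is *good* if it is acyclic, all edges from $\partial D$ point into $D$, and the parents of each vertex of $D$ form a clique.

We claim that the good orientations are exactly those built as follows.

1. Choose a maximal clique $\Omega$ with $\partial D\subsetneq\Omega\subseteq D\cup\partial D$.
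2. Order $\Omega\cap D$ linearly, after $\partial D$ and before the rest of $D$.
3. Choose a good orientation for each component of $D\setminus\Omega$. These components are smaller pieces.

The construction gives a good orientation, since the parents of a vertex of $\Omega\cap D$ lie in $\Omega$.

Conversely, take a good orientation and start with $\Omega=\partial D$. While some vertex of $D\setminus\Omega$ is adjacent to all of $\Omega$, add the topologically earliest such vertex $v$. Inductively, all edges between $\Omega$ and $D\setminus\Omega$ point out of $\Omega$. Indeed, a parent of $v$ outside $\Omega$ would be adjacent to all of $\Omega$ and earlier than $v$.

At least one vertex is added. The piece $D$ has a unique source, because a shortest path in $D$ between two sources would contain an unshielded collider. If $b\in\partial D$ is a parent of $u\in D$, it is also a parent of every parent of $u$ in $D$. Following parents back shows that $b$ is adjacent to the source. Thus the final $\Omega$ meets $D$. All neighbors of vertices of $D$ lie in $D\cup\partial D$, so $\Omega$ is maximal in $K$. This proves the claim.

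Now process the pieces by increasing size. For each piece $D$ and each set $J$ of slots containing those pinned to vertices of $D$, we decide whether $J$ can be placed in $D$ under a good orientation. Try every $\Omega$ and every set $J_0\subseteq J$ of slots to be placed in $\Omega\cap D$, where $J_0$ includes those pinned there.

Vertices of $\Omega\cap D$ that receive no slot lie in no $B_i$. Moving them to the end of the order therefore preserves all requirements. So we try each order of $J_0$. The requirements on $w_i\in L_i\cap\Omega\cap D$ become:

- $\partial D\subseteq A_i$;
- $w_i\in A_j$ for every later slot $j\in J_0$;
- each neighbor of $w_i$ in $B_i$ lies in $\partial D$ or has an earlier slot of $J_0$ pinned to it.

Each requirement concerns one chosen vertex, so bipartite matching decides whether distinct choices exist.

The slots in $J\setminus J_0$ must be divided among the components of $D\setminus\Omega$. Treat these components one at a time, maintaining the subsets of slots that can be placed so far. This takes at most $3^r$ table look-ups per component. The components of $K$ are combined in the same way. The total time is $r!\,2^{O(r)}n^{O(1)}$. □

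**Theorem 6.** *Problem 3 can be solved in time $2^{O(k\log k)}n^{O(1)}$.*

*Proof.* By Theorem 5 and the proof of Theorem 3, we must decide whether lines 2–13 of Algorithm 1 accept some $M_\sigma$. Enumerate the map $\varphi$, a linear order of $N$, and a declaration of each placeholder as *small* (one vertex) or *large*. There are $2^{O(k\log k)}$ choices.

Give each terminal $Z$ the slot $(\{Z\},A_Z,B_Z)$, where $B_Z$ consists of the earlier terminals and initially $A_Z=\mathbf V$. These slots require $\sigma$ to agree with the chosen order on edges between terminals. Every moral orientation agrees with some order.

For such $\sigma$, Lemma 5 shows that lines 3–11 depend on $\sigma$ only through the openness of anchored singletons. Run these lines with $P$-openness in place of openness. Whenever a pair $(\{Z\},Y)$ is added, replace $A_Z$ by $A_Z\cap\mathrm{Adj}(Y)$. The run on $M_\sigma$ reaches line 12 exactly when this run does and $\mathrm{pa}_\sigma(Z)\subseteq A_Z$ for all terminals $Z$.

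By Lemma 5, the large placeholders can be matched without knowing $\sigma$. Give each small placeholder $\Gamma_i$ in use a slot, defined by the edges $X\to Y$ with label $i$:

- $L_i$ consists of the non-terminals $W$ such that, for each of these edges, $\{W\}$ is a $P$-open block of $Y$ and $X$ is a possible parent of $W$;
- $A_i$ is the intersection of the sets $\mathrm{Adj}(Y)$;
- $B_i$ is the set of the tails $X$.

Again by Lemma 5, placements of these slots are exactly the matchings of the small placeholders in $M_\sigma$. There are at most $3k$ slots in all, and Lemma 6 completes the test. □

## 7 Hardness for Two Targets or One Source

By Corollary 1, edges into a single vertex of a DMAG never conflict. A second head is enough to make the problem hard.

**Theorem 7.** *Problems 1, 2 and 3 are NP-complete, even if (a) the edges of $F$ have only two heads, or (b) they all have the same tail. Under the Exponential Time Hypothesis, none of the three can be solved in time $2^{o(k)}n^{O(1)}$.*

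*Proof.* A coherent family, together with $\sigma$ for Problem 3, is a polynomial certificate. We first give the reductions for Problem 1.

Case (a): Take a 3-CNF formula with $v$ variables and $c$ clauses. Form a hypergraph on its literals and one extra element $z$. The hyperedges $E_1,\dots,E_{v+c}$ are the pairs $\{x,\neg x\}$ and the clauses with $z$ added. The formula is satisfiable exactly when some two-coloring leaves no hyperedge monochromatic, the color of $z$ standing for false.

Let $M$ be the DAG with a vertex $W_i$ for each element, a vertex $X_j$ for each hyperedge, and edges
$$R\to X_j\leftarrow R',\qquad X_j\to W_i\ \ (i\in E_j),\qquad X_j\to Y,Y',\qquad W_i\to Y,Y'.$$
Let $F$ consist of all edges $X_j\to Y$ and $X_j\to Y'$. Each has a detour. All blocks are singletons. For both heads, $\{W_i\}$ is open, whereas $\{X_j\}$ is not, because of $R$.

Since $Y$ and $Y'$ are non-adjacent, a coherent family pairs each $\{W_i\}$ with at most one of them. Conversely, every such assignment is coherent. It serves $F$ exactly when each $E_j$ contains an element assigned to $Y$ and one assigned to $Y'$. Thus $F$ is jointly indirect exactly when the formula is satisfiable.

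Here $k=2(v+c)$. The Exponential Time Hypothesis excludes time $2^{o(v+c)}$ for 3-SAT (Impagliazzo et al., 2001), which gives the lower bound.

Case (b): Given a graph $H$, let $M$ have the following edges, for $i\in\{1,2,3\}$ and each vertex $u$ of $H$:
$$R\to X\leftarrow R',\qquad X\to W_i\to Y_u,\qquad X\to Y_u\leftarrow Q_u .$$
Add $Y_u\leftrightarrow Y_{u'}$ whenever $u\ne u'$ are non-adjacent in $H$.

Only childless vertices have spouses. An inner vertex of an inducing path would therefore be a child of both end-points and an ancestor of one, which is impossible. Hence $M$ is a DMAG.

Let $F$ consist of all edges $X\to Y_u$. Each has a detour and is served by exactly $\{W_1\},\{W_2\},\{W_3\}$. Two heads may share a block exactly when their vertices are non-adjacent in $H$. Thus $F$ is jointly indirect exactly when $H$ is 3-colorable.

In both constructions $M^\circ=M$ and $F^\circ=F$, so Theorem 2 transfers the reductions to Problem 2.

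For Problem 3, let $T$ be any tail of $F$. The unshielded collider $R\to T\leftarrow R'$ fixes the arrowheads at $T$. The unshielded non-colliders $R\to T\to Z$ then fix all edges out of $T$, including those of $F$. Every other arrowhead belongs to an unshielded collider. Hence all arrowheads of $M$ occur in every equivalent DMAG, and by Lemma 4 the answer for the class equals the answer for $M$. The remaining tails belong to invisible edges without detours, so they become circles by (P4). This describes the PAG explicitly. □

## 8 Conclusion

A MAG can imply that one of several edges is a direct causal relation without implying it of any one of them. We characterized these implications by detours and coherent families, which extends the single-edge theorem of (Borboudakis et al., 2012) to arbitrary sets, to selection bias, and to equivalence classes. For a fixed number of edges in a MAG, the test takes linear time.

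Two questions remain open. Our upper and lower bounds differ by a factor $\log k$ in the exponent, and our results for equivalence classes assume that there is no selection bias.
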